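\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}

\newcommand{\tth}{\tilde{\theta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\re}{Re}

\title{Sharp Laws of Large Numbers and Convergence Rates\\ for Random Projections along Fixed Directions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Marcinkiewicz--Zygmund laws of order $0<p<2$, with Baum--Katz rates, for the projection of $(X_1,\dots,X_n)$ on a uniformly distributed direction in $\R^n$, without averaging over the direction. The moment required depends on how the directions in different dimensions are coupled. It is $E|X_1|^p<\infty$ if they are the normalized initial segments of one i.i.d.\ Gaussian sequence, and $E|X_1|^p(\log^+|X_1|)^{p/2}<\infty$ if they are independent. In both cases, almost every fixed sequence of directions works simultaneously for all strictly stationary sequences having that moment. For i.i.d.\ sequences the moment is also necessary, for the strong law and for the rates. Under the joint law of the variables and the directions, mean domination can replace stationarity. The main tool is a maximal inequality for stationary sequences which has the exact order in $L^q$ for every $0<q\le2$.
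\end{abstract}

\section{Introduction}

Consider real random variables $X=(X_k)_{k\ge1}$ and, independently of them, a sequence $\theta=(\tth_n)_{n\ge1}$ in which $\tth_n=(\theta_{n,1},\dots,\theta_{n,n})$ is uniform on the unit sphere $\mathbb S^{n-1}$. We study the random projections
$$S_n(\tth_n)=\theta_{n,1}X_1+\cdots+\theta_{n,n}X_n .$$
Such projections are a basic device for dimension reduction \cite{JL}. In that use the directions are drawn once and then applied to many sets of data. It therefore matters whether a limit theorem holds for a fixed draw, and whether one draw serves all data.

Under second moment assumptions, the distribution of $S_n(\tth_n)$ was investigated by Sudakov \cite{Su}, Diaconis and Freedman \cite{DF}, Bobkov, Chistyakov and G\"otze \cite{BCG}, and Dedecker, Merlev\`ede and Peligrad \cite{DMP}. Moments of order $0<p<2$ were treated by Vishakha \cite{V}, whose paper is our starting point. For sequences mean dominated by $Y\in L^p$, it is shown there that $n^{p/2-1}E_{\tth_n}|S_n(\tth_n)|^p\to0$ in $L^1$. Rates of Baum--Katz type \cite{BK} are also obtained for $E_{\tth_n}|S_n(\tth_n)|^r$, $1\le r\le p$, with an additional logarithmic moment when $r=p>1$. These rates, and the strong laws derived from them, concern averages over the direction. Such averages depend on the data only through $X_1^2+\dots+X_n^2$.

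For fixed directions, the closest results we know come from ergodic theory. Let $(g_k)$ be i.i.d.\ standard normal. Theorem 1.2 of Cohen and Cuny \cite{CC} and Kronecker's lemma show that, for almost every $(g_k)$, every strictly stationary sequence in $L^p$, $1\le p\le2$, satisfies
\begin{equation}\label{CC}
g_1X_1+\dots+g_nX_n=o\big(n^{1/p}(\log n)^{2+\delta}\big)\quad\text{a.s., for every }\delta>0 .
\end{equation}
See also Darwiche and Schneider \cite{DS} for $p=2$. This covers the \emph{nested} directions, for which $\tth_n$ is proportional to $(g_1,\dots,g_n)$. The proofs use maximal inequalities for partial sums of a single series, and that structure is lost when the direction is redrawn for every $n$.

We prove, for $0<p<2$, that $n^{1/2-1/p}S_n(\tth_n)\to0$ almost surely and in $L^p$, with Baum--Katz rates. Under the joint law, this holds for all mean dominated sequences with a suitable moment (Theorem \ref{T1}). Our main result, Theorem \ref{T3}, concerns a class of couplings that includes nested and independent directions. It gives the same conclusions for fixed directions and all strictly stationary sequences with that moment, outside one null set that does not depend on the sequence. For nested directions the condition is $E|X_1|^p<\infty$, so the whole logarithmic factor in \eqref{CC} can be deleted when $p<2$. For independent directions it is $E|X_1|^p(\log^+|X_1|)^{p/2}<\infty$. For i.i.d.\ sequences, both conditions are necessary for the strong law and for the rates.

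Section \ref{S2} fixes the notation and lists the classical tools. The results are stated in Section \ref{S3} and proved in Section \ref{S4}. Two elementary facts are left to the Appendix.

\section{Notations and Facts}\label{S2}

We write $P_X$ and $P_\theta$ for the laws of $X$ and $\theta$, and $P_{X,\theta}$ for their product. Expectations carry the same subscripts. The letter $N$ always denotes one of $1,2,4,8,\dots$, and $L(x)=\log\max(x,e)$. The Euclidean norm is $|\cdot|$, and $|f|_q=(\sum_y|f(y)|^q)^{1/q}$. For a real sequence $f$, put
$$T_n(f)=\sqrt n\sum_{k=1}^n\theta_{n,k}f(k),\qquad T_n^*(f)=\max_{k\le n}|T_k(f)|,\qquad \Delta_N(f)=\max_{N\le n<2N}|T_n(f)| .$$
Thus $T_n(X)=\sqrt n\,S_n(\tth_n)$.

The notation $A\ll B$ stands for $A\le CB$, and $A\asymp B$ for $A\ll B\ll A$. The constant may depend on fixed parameters (the exponents, $\varepsilon$, the law $P_\theta$, and the quantities $w$ and $M$ below). It may also depend on $\theta$ once $\theta$ has been fixed. It never depends on $n$, $N$, $f$ or $X$.

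\medskip
We call $P_\theta$ a \emph{coupling} of the directions. Let $(\zeta_n)_{n\ge1}$ be any centered Gaussian sequence with unit variances, and let $(\xi_{n,k})_{n\ge1}$, $k\in\Z$, be independent copies of it. Each row $(\xi_{n,k})_k$ is i.i.d.\ standard normal, so
$$\theta_{n,k}=\frac{\xi_{n,k}}{\sqrt n\,\rho_n},\qquad \rho_n=\Big(\frac1n\sum_{k=1}^n\xi_{n,k}^2\Big)^{1/2},$$
defines a coupling. We call such couplings \emph{Gaussian}, and we set
$$\omega_N=\Big(E\max_{N\le n<2N}\zeta_n^2\Big)^{1/2}.$$
By Fact \ref{F2}, $1\le\omega_N\ll\sqrt{L(N)}$.

A \emph{gauge} is a nondecreasing function $w:[0,\infty)\to[1,\infty)$ with $\sup_xw(x^2)/w(x)<\infty$. Throughout, $w$ is a gauge. A Gaussian coupling has \emph{width at most $w$} if $\omega_N\ll w(N)$, and \emph{width $w$} if $\omega_N\asymp w(N)$. The main examples are the following.
\begin{itemize}
\item Nested directions, where $\zeta_n=\zeta_1$ for all $n$, have width $1$.
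\item Independent directions, where the $\zeta_n$ are independent, have width $\sqrt L$.
\item Every gauge $w\ll\sqrt L$ is a width. Cut $[N,2N)$ into $\min(N,\lceil e^{w(N)^2}\rceil)$ nonempty sets of integers, and use one independent normal variable on each.
\end{itemize}

For a given $N$, choosing an orthonormal basis in the span of $(\zeta_n)_{N\le n<2N}$ gives
\begin{equation}\label{rep}
\xi_{n,k}=\langle\beta_n,G_k\rangle\qquad(N\le n<2N,\ k\in\Z).
\end{equation}
Here the $\beta_n$ are unit vectors and the $G_k$ are independent standard Gaussian vectors in some $\R^d$. The seminorm $\|z\|=\max_{N\le n<2N}|\langle\beta_n,z\rangle|$ satisfies $\|z\|\le|z|$ and $E\|G_k\|^2=\omega_N^2$.

\medskip
We use the following classical results, in which $G$ is a standard Gaussian vector with law $\gamma$. For (A), (B) and (D) see \cite{LT}, and for (C) see Maurey \cite{Ma}. Statement (E) is the Chernoff bound for the chi-square law.
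\begin{itemize}
\item[(A)] If $F$ is $\lambda$-Lipschitz, then $P(F(G)>EF(G)+t)\le e^{-t^2/(2\lambda^2)}$ for $t>0$.
\item[(B)] For every seminorm, $E\|G\|^4\le C(E\|G\|^2)^2$ with an absolute constant $C$.
\item[(C)] For every closed set $K$ with $\gamma(K)>0$, $E\exp(\operatorname{dist}(G,K)^2/4)\le1/\gamma(K)$.
\item[(D)] (L\'evy) For finitely many independent symmetric random vectors $U_k$ and every seminorm, $P(\max_k\|U_k\|>t)\le2P(\|\sum_kU_k\|>t)$.
\item[(E)] $P(\rho_n\notin[1/2,2])\le2e^{-cn}$ with an absolute constant $c>0$.
\end{itemize}

\section{Main Results}\label{S3}

For $0<r\le p<2$, we consider the following three statements:
\begin{gather}
n^{-1}E\max_{1\le k\le n}k^{p/2}|S_k(\tth_k)|^p\to0,\label{A}\\
\sum_{n=1}^\infty n^{p/r-2}P\Big(\max_{1\le k\le n}k^{1/2}|S_k(\tth_k)|>\varepsilon n^{1/r}\Big)<\infty\quad\text{for every }\varepsilon>0,\label{B}\\
n^{1/2-1/p}S_n(\tth_n)\to0\quad P\text{-a.s.}\label{C}
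\end{gather}
We begin with the joint law, under the mean domination condition of \cite{V}: for some random variable $Y$ and some $M>0$,
\begin{equation}
\frac1n\sum_{k=1}^nP(|X_k|>x)\le MP(|Y|>x)\qquad(x>0,\ n\ge1).\tag{MD}
\end{equation}

\begin{theorem}\label{T1}
Suppose that the coupling is Gaussian of width at most $w$, or that it is arbitrary and $w=\sqrt L$. Let $0<r\le p<2$. If \textup{(MD)} holds and $E\big(|Y|w(|Y|)\big)^p<\infty$, then \eqref{A}, \eqref{B} and \eqref{C} hold with $P=P_{X,\theta}$.
\end{theorem}

Since $E_{X,\theta}|S_n(\tth_n)|^p$ does not depend on the coupling, the nested case of \eqref{A} contains \cite[Theorem 3.1]{V}. The rates and strong laws of \cite{V} follow, without the logarithmic moment, from the next statement with $s=1$ and $s=r$. It is essentially the known fact that laws of order less than one need no independence (see \cite{BT}), applied to $(X_k^2)$.

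\begin{corollary}\label{C1}
Let $0<r\le p<2$ and $s>0$. If \textup{(MD)} holds and $E|Y|^p<\infty$, then \eqref{A}, \eqref{B} and \eqref{C} hold with $P=P_X$ when each $S_k(\tth_k)$ is replaced by $(E_{\tth_k}|S_k(\tth_k)|^s)^{1/s}$.
\end{corollary}

We now fix the directions. By Fubini's theorem, Theorem \ref{T1} gives \eqref{B} and \eqref{C} for almost every $\theta$, but the null set depends on the law of $X$. To remove this dependence we estimate
$$\Lambda_q(n,\theta)=\sup_X\frac{E_X\max_{k\le n}k^{q/2}|S_k(\tth_k)|^q}{E|X_1|^q}.$$
The supremum is over all strictly stationary sequences with $0<E|X_1|^q<\infty$. In particular, the law of $X$ may be chosen with knowledge of $\theta$.

\begin{theorem}\label{T2}
Let the coupling be Gaussian of width at most $w$. For $P_\theta$-almost every $\theta$,
$$\Lambda_q(n,\theta)\ll n\,w(n)^q\quad\text{for all }0<q<2,\qquad\text{and}\qquad\Lambda_2(n,\theta)\asymp nL(n).$$
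If the coupling has width $w$, then almost surely $\Lambda_q(n,\theta)\asymp n\,w(n)^q$ for all $0<q<2$.
\end{theorem}

\noindent This inequality leads to our main result.

\begin{theorem}\label{T3}
Let the coupling be Gaussian of width at most $w$. There is a set $\mathcal G$ with $P_\theta(\mathcal G)=1$ such that the following hold for every $\theta\in\mathcal G$ and all $0<r\le p<2$, with $P=P_X$.
\begin{itemize}
\item[\textup{(a)}] Statements \eqref{A}, \eqref{B} and \eqref{C} hold for every strictly stationary sequence $X$ such that
\begin{equation}\label{mom}
E\big(|X_1|\,w(|X_1|)\big)^p<\infty .
\end{equation}
\item[\textup{(b)}] If the coupling has width $w$ and $X$ is i.i.d., then \eqref{B}, \eqref{C} and \eqref{mom} are equivalent.
\end{itemize}
\end{theorem}

\begin{remark}
Part \textup{(a)} needs no centering, ergodicity or mixing. By \textup{(b)} and Fubini's theorem, the moment condition in Theorem \ref{T1} cannot be weakened either for a coupling of width $w$. If $X$ is i.i.d.\ with $E|X_1|^p<\infty=E|X_1|^pL(|X_1|)^{p/2}$, then \eqref{C} holds for almost all nested directions and fails for almost all independent directions. The averages in Corollary \ref{C1} are the same in the two cases.
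\end{remark}

For stationary sequences, the average over the sphere in \cite[Theorem 3.1]{V} can even be replaced by a supremum over most of the sphere. This statement involves no coupling.

\begin{corollary}\label{C2}
There are closed sets $A_n\subset\mathbb S^{n-1}$ with $P(\tth_n\notin A_n)\ll n^{-2}$ such that, for every $0<p<2$ and every strictly stationary sequence with $E|X_1|^p<\infty$,
$$\sup_{\vartheta\in A_n}n^{p/2-1}E_X|S_n(\vartheta)|^p\to0\quad\text{as }n\to\infty .$$
\end{corollary}

\begin{remark}\label{R2}
Let $1<r\le p<2$. In Theorem \ref{T3}\textup{(a)}, stationarity cannot be weakened to \textup{(MD)}, and the Gaussian coupling cannot be replaced by an arbitrary one. Both extensions fail already for bounded sequences.
\end{remark}

\section{Proofs}\label{S4}

All the limit theorems are derived from moment inequalities through the next lemma. It uses the same two kinds of truncation as \cite{V}. For $b>0$, put $X_k'=X_kI(|X_k|\le b)$ and $X_k''=X_k-X_k'$. Write $\Psi(y)=(yw(y))^p$.

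\begin{lemma}\label{L1}
Let $X$ satisfy \textup{(MD)}, and let $\cN_n$ be possibly random seminorms that depend on the first $n$ coordinates. Assume that for every $0<q<2$, uniformly in $n$ and $b$,
\begin{equation}\label{hyp}
E\cN_n(X')^q\ll n\,w(n)^qE\min(|Y|,b)^q,\qquad E\cN_n(X'')^q\ll n\,w(n)^qE|Y|^qI(|Y|>b).
\end{equation}
If $0<r\le p<2$ and $E\Psi(|Y|)<\infty$, then $n^{-1}E\cN_n(X)^p\to0$, and $\sum_nn^{p/r-2}P(\cN_n(X)>\varepsilon n^{1/r})<\infty$ for all $\varepsilon>0$. If moreover $\cN_n(X)$ is nondecreasing in $n$, then $n^{-1/p}\cN_n(X)\to0$ a.s.
\end{lemma}

\begin{proof}
Fix $q\in(p,2)$. First take $b=n^\alpha$ with $0<\alpha<1/p-1/q$. By Fact \ref{F1}, $w(n)\ll w(|Y|)$ when $|Y|>b$. We use \eqref{hyp} with exponent $q$ for $X'$ and with exponent $p$ for $X''$, and obtain
\begin{equation}\label{Lp}
n^{-1}E\cN_n(X)^p\ll n^{p/q+\alpha p-1}w(n)^p+E\Psi(|Y|)I(|Y|>n^\alpha)\to0 .
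\end{equation}

Next take $b=n^{1/r}/w(n)$. By (MD), Markov's inequality and \eqref{hyp},
$$P(\cN_n(X)>\varepsilon n^{1/r})\le MnP(|Y|>b)+\frac{E\cN_n(X')^q}{\varepsilon^qn^{q/r}}\ll nE\min\big(1,|Y|w(n)n^{-1/r}\big)^q .$$
For $y\ge1$ let $m=(yw(y))^r$, and fix $\delta>0$ with $q/r-q\delta>p/r$. Fact \ref{F1} gives $w(m)\ll w(y)$, and hence $w(n)\ll w(y)(n/m)^\delta$ for $n>m$. Therefore
$$\sum_nn^{p/r-1}\min\big(1,yw(n)n^{-1/r}\big)^q\ll\sum_{n\le m}n^{p/r-1}+\sum_{n>m}n^{p/r-1}\Big(\frac mn\Big)^{q/r-q\delta}\ll m^{p/r}=\Psi(y).$$
The left side is nondecreasing in $y$. So the series in the lemma is $\ll1+E\Psi(|Y|)$.

Finally, for $r=p$, monotonicity gives $\sum_NP(\cN_N(X)>\varepsilon(2N)^{1/p})<\infty$. The Borel--Cantelli lemma yields the almost sure convergence along powers of two, and monotonicity extends it to all $n$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T1}}]
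Let $f$ be deterministic and $V^2=\sum_{k<2N}f(k)^2$. We claim that
\begin{equation}\label{ann}
E_\theta\Delta_N(f)^2\ll w(N)^2V^2 .
\end{equation}
For $n<2N$, rotation invariance shows that $T_n(f)$ has the law of $\sqrt n\,\theta_{n,1}$ multiplied by a number in $[0,V]$. So for an arbitrary coupling and $w=\sqrt L$, the claim follows from Fact \ref{F2}.

Now let the coupling be Gaussian. If $\rho_n\ge1/2$ for all $N\le n<2N$, then by \eqref{rep},
$$\Delta_N(f)\le2\max_{m<2N}\Big\|\sum_{k=1}^mf(k)G_k\Big\| .$$
By Doob's inequality, the right side has second moment at most $16\,\omega_N^2V^2$. The complementary event has probability at most $2Ne^{-cN}$ by (E), and $\Delta_N(f)^2\le2NV^2$ always. This proves \eqref{ann}.

For $0<q<2$, Jensen's inequality and \eqref{ann} give
$$E_\theta T_n^*(f)^q\le\sum_{N\le n}E_\theta\Delta_N(f)^q\ll w(n)^q\sum_{N\le n}\ \sum_{k<2N}|f(k)|^q .$$
The sequences $X'$ and $X''$ are mean dominated by $\min(|Y|,b)$ and $|Y|I(|Y|>b)$, respectively. Substituting them for $f$ and integrating, we obtain \eqref{hyp} for $\cN_n=T_n^*$. Lemma \ref{L1} completes the proof.
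\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C1}}]
Let $\cN_n(f)=(\sum_{k\le n}f(k)^2)^{1/2}$. Since $\cN_n(f)^q\le\sum_{k\le n}|f(k)|^q$, condition \eqref{hyp} holds with $w=1$. By rotation invariance and Fact \ref{F2}, $(E_\theta|T_k(f)|^s)^{1/s}\ll\cN_n(f)$ for $k\le n$. Now apply Lemma \ref{L1}.
\end{proof}

Theorem \ref{T2} needs two more lemmas. The first concerns a Gaussian Fourier sum whose scalar coefficients may be chosen after the Gaussian vectors are known. It says that, up to a small Euclidean error, the sum behaves as if the coefficients had been chosen in advance. We correct the Gaussian vectors one at a time, in the spirit of the coordinatewise couplings behind transportation inequalities \cite{Ta}.

\begin{lemma}\label{L2}
Let $R\ge8$ and $1\le\ell\le R$ be integers, and put $e_t(x)=e^{2\pi\ii tx/\ell}$. Let $\Gamma_0,\dots,\Gamma_{\ell-1}$ be independent standard Gaussian vectors in $\Cx^D=\R^{2D}$. Let $\|\cdot\|_*$ be a seminorm on this real space, and put $\kappa^4=E\|\Gamma_0\|_*^4$. With probability at least $1-2R^{-4}$, every $a\in\Cx^\ell$ admits a decomposition $\sum_ta_te_t(x)\Gamma_t=u(x)+v(x)$, $0\le x<\ell$, such that
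$$\Big(\frac1\ell\sum_x\|u(x)\|_*^4\Big)^{1/4}\le3\kappa|a|,\qquad\Big(\frac1\ell\sum_x|v(x)|^2\Big)^{1/2}\le13\sqrt{\log R}\,|a| .$$
\end{lemma}

\begin{proof}
Let $Q$ be the set of points of $R^{-1}(\Z+\ii\Z)$ in the closed unit disc, so that $\#Q\le R^3$. A \emph{word} of length $j$ is a sequence $\sigma=((t_1,c_1),\dots,(t_j,c_j))$ with distinct $t_i\in\{0,\dots,\ell-1\}$, with $c_i\in Q$, and with $\sum_i|c_i|^2\le1$. There are at most $R^{4j}$ words of length $j$. Write $\sigma|i$ for the prefix of length $i$, and put $s_\sigma=(1-\sum_{i\le j}|c_i|^2)^{1/2}$.

By induction on the length, we attach to each nonempty word a vector $\widehat\Gamma_\sigma$ that is a function of $\Gamma_{t_1},\dots,\Gamma_{t_j}$. Along with it we define
$$u_\sigma(x)=\sum_{i\le j}c_ie_{t_i}(x)\widehat\Gamma_{\sigma|i},\qquad\Phi_\sigma=\frac1\ell\sum_x\int\|u_\sigma(x)+s_\sigma z'\|_*^4\,d\gamma(z').$$
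For the empty word these are $0$ and $\kappa^4$. Given $\sigma$, let $\tau=\sigma|(j-1)$ and
$$\phi(z)=\frac1\ell\sum_x\int\|u_\tau(x)+c_je_{t_j}(x)z+s_\sigma z'\|_*^4\,d\gamma(z').$$
The measure $\gamma$ is invariant under multiplication by complex numbers of modulus one, and $|c_j|^2+s_\sigma^2=s_\tau^2$. Hence $\int\phi\,d\gamma=\Phi_\tau$. By Markov's inequality, the closed convex set $K=\{\phi\le(1+1/R)\Phi_\tau\}$ satisfies $\gamma(K)\ge1/(R+1)$. Let $\widehat\Gamma_\sigma$ be the point of $K$ nearest to $\Gamma_{t_j}$, and put $d_\sigma=|\Gamma_{t_j}-\widehat\Gamma_\sigma|$.

By construction, $\Phi_\sigma=\phi(\widehat\Gamma_\sigma)\le(1+1/R)\Phi_\tau$. Since $j\le R$, Jensen's inequality gives
\begin{equation}\label{u}
\frac1\ell\sum_x\|u_\sigma(x)\|_*^4\le\Phi_\sigma\le e\kappa^4\quad\text{for every word }\sigma .
\end{equation}
The set $K$ depends only on $\Gamma_{t_1},\dots,\Gamma_{t_{j-1}}$, which are independent of $\Gamma_{t_j}$. Applying (C) conditionally $j$ times, we obtain
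$$E\exp\Big(\frac14\sum_{i\le j}d_{\sigma|i}^2\Big)\le(R+1)^j\le R^{2j}.$$
We now use Markov's inequality and a union bound. Outside an event of probability at most $\sum_{j\ge1}R^{4j}R^{2j}R^{-10j}\le2R^{-4}$,
\begin{equation}\label{d}
\sum_{i\le j}d_{\sigma|i}^2\le40j\log R\quad\text{for every $j$ and every word $\sigma$ of length }j .
\end{equation}

Assume \eqref{d}, and let $a\in Q^\ell$ with $|a|\le1$. Listing the pairs $(t,a_t)$ in nonincreasing order of $|a_t|$ gives a word $\sigma$ of length $\ell$. Take $u=u_\sigma$ and $v(x)=\sum_ic_ie_{t_i}(x)(\Gamma_{t_i}-\widehat\Gamma_{\sigma|i})$. Set $c_{\ell+1}=0$. By Parseval's identity, summation by parts and \eqref{d},
\begin{equation}\label{v}
\frac1\ell\sum_x|v(x)|^2=\sum_{i=1}^\ell|c_i|^2d_{\sigma|i}^2=\sum_{j=1}^\ell\big(|c_j|^2-|c_{j+1}|^2\big)\sum_{i\le j}d_{\sigma|i}^2\le40\log R .
\end{equation}

Finally, let $a$ be any point of the unit ball. Rounding all real and imaginary parts towards zero gives a point of $Q^\ell$ in the unit ball, at distance at most $\sqrt{2\ell}/R\le1/2$ from $a$. By iteration, $a=\sum_{m\ge0}2^{-m}a^{(m)}$ with $a^{(m)}\in Q^\ell$ and $|a^{(m)}|\le1$. We sum the corresponding decompositions. By \eqref{u} and \eqref{v}, the resulting constants are $2e^{1/4}\le3$ and $2\sqrt{40}\le13$. Homogeneity gives the general case.
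\end{proof}

Fix $N$, and let $G_k$ and $\|\cdot\|$ be as in \eqref{rep}. For $f\in\R^{3N}$, define
$$Z_f(x)=\sum_{y=1}^{3N}f(y)G_{y-x},\qquad Z_f^*(x)=\max_{m\le3N}\Big\|\sum_{y=1}^mf(y)G_{y-x}\Big\|,\qquad F(f)=\Big(\frac1N\sum_{x=0}^{N-1}Z_f^*(x)^2\Big)^{1/2}.$$
The function $F$ is a seminorm. In the next proof, Step 2 uses the subdivision by mass of Christ and Kiselev \cite{CK}. Step 3 uses the net argument familiar from restricted isometry estimates; see \cite{KMR} for such estimates for random convolutions.

\begin{lemma}\label{L3}
There are an absolute constant $C$, and constants $C_q$ depending only on $q$, such that with probability at least $1-CN^{-2}$,
$$F(f)\le C\sqrt{L(N)}\,|f|\qquad\text{and}\qquad F(f)\le C_q\,\omega_N|f|_q$$
for all $f\in\R^{3N}$ and all $0<q<2$.
\end{lemma}

\begin{proof}
Sums over $x$ run over $0\le x<N$. Implied constants in Steps 1 and 2 are absolute.

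\medskip\noindent\emph{Step 1: intervals.} We show that the following holds outside an event of probability $\ll N^{-2}$. Whenever $f$ is supported on $h$ consecutive points of $\{1,\dots,3N\}$, we can write $Z_f=u+v$ with
\begin{equation}\label{int}
\sum_x\|u(x)\|^4\ll N\omega_N^4|f|^4,\qquad\sum_x|v(x)|^2\ll hL(N)|f|^2 .
\end{equation}
Fix the support interval $\{m+1,\dots,m+h\}$. Write $x=bh+j$ with $0\le j<h$ and $0\le b<B=\lceil N/h\rceil$. We treat even and odd $b$ separately. As $b$ runs over one parity class, the vectors
$$\mathbf G_k=(G_{m-bh+k})_b,\qquad -h<k\le h,$$
involve distinct indices. They are therefore independent standard Gaussian vectors in some $\R^D$. Let $(\mathbf G_k')$ be an independent copy of this family. Put $\ell=2h$ and
$$\Gamma_t=\ell^{-1/2}\sum_{-h<k\le h}e_t(k)(\mathbf G_k+\ii\mathbf G'_k),\qquad a_t=\ell^{-1/2}\sum_{\nu=1}^hf(m+\nu)e_t(-\nu).$$
The discrete Fourier transform is unitary. Hence the $\Gamma_t$ are independent standard Gaussian vectors in $\Cx^D$, and $|a|=|f|$. By Fourier inversion, for $0\le j<h$,
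$$\big(Z_f(bh+j)\big)_b=\sum_{\nu=1}^hf(m+\nu)\mathbf G_{\nu-j}=\re\sum_ta_te_t(j)\Gamma_t .$$
Apply Lemma \ref{L2} with $R=8N$ and $\|z\|_*=(\sum_b\|\re z_b\|^4)^{1/4}$. By (B), $\kappa^4\ll B\omega_N^4$, and $\ell B\le8N$. Taking real parts gives \eqref{int} on the chosen parity class. There are at most $18N^2$ choices of interval and parity, and each fails with probability at most $2R^{-4}$.

\medskip\noindent\emph{Step 2: the first inequality.} Assume \eqref{int}, and let $|f|=1$. Cut $[0,1]$ into consecutive intervals $H_1,\dots,H_{3N}$ of lengths $|H_y|=f(y)^2$. For an interval $J\subset[0,1]$, let
$$f_J(y)=f(y)\frac{|J\cap H_y|}{|H_y|},$$
with $f_J(y)=0$ if $f(y)=0$. This is additive in $J$. Every initial segment of $f$ equals $f_{[0,t]}$ for some $t$. By binary expansion of $t$, it is a convergent sum of vectors $f_J$, with at most one $J$ from each family $\mathcal D_i$ of dyadic intervals of length $2^{-i}$. Thus
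\begin{equation}\label{chain}
Z_f^*(x)\le\sum_{i\ge0}\max_{J\in\mathcal D_i}\|Z_{f_J}(x)\| .
\end{equation}

Fix $i$, and let $J$ run over $\mathcal D_i$. From $|f_J|^2=\sum_y|J\cap H_y|^2/|H_y|$ we get
$$|f_J|^2\le2^{-i},\qquad\sum_J|f_J|^2\le3N2^{-i}.$$
Let $h_J$ be the number of points in the smallest integer interval containing the support of $f_J$. These intervals are ordered and overlap only at endpoints, so $\sum_J(h_J-1)\le3N$. Consequently
$$\sum_J|f_J|^4\le2^{-i},\qquad\sum_Jh_J|f_J|^2\le6N2^{-i}.$$
Decompose $Z_{f_J}=u_J+v_J$ as in \eqref{int}. By H\"older's inequality and $\|\cdot\|\le|\cdot|$,
\begin{align*}
\Big(\frac1N\sum_x\max_J\|Z_{f_J}(x)\|^2\Big)^{1/2}
&\le\Big(\frac1N\sum_{J,x}\|u_J(x)\|^4\Big)^{1/4}+\Big(\frac1N\sum_{J,x}|v_J(x)|^2\Big)^{1/2}\\
&\ll2^{-i/4}\omega_N+2^{-i/2}\sqrt{L(N)} .
\end{align*}
Summing over $i$ in \eqref{chain} gives $F(f)\ll\omega_N+\sqrt{L(N)}\ll\sqrt{L(N)}$.

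\medskip\noindent\emph{Step 3: the second inequality.} Let $s=\lfloor N^{1/4}\rfloor$, and fix a unit vector $f$ with at most $s$ nonzero entries. Doob's inequality gives $EF(f)\le2\omega_N$. As a function of the finitely many $G_k$ involved, $F(f)$ is a seminorm. By Minkowski's inequality it is at most $N^{-1/2}|f|_1(\sum_k|G_k|^2)^{1/2}$, so it is $\sqrt{s/N}$-Lipschitz. Since $\omega_N\ge1$, (A) yields
$$P(F(f)>3\omega_N)\le e^{-N/(2s)}.$$
There are at most $(3N)^s$ coordinate subspaces of dimension $s$. The unit sphere of each has a $1/2$-net with at most $5^s$ points. The supremum of a seminorm on such a sphere is at most twice its maximum on the net. So, outside an event of probability at most $(15N)^se^{-N/(2s)}\ll N^{-2}$,
\begin{equation}\label{sparse}
F(f)\le6\omega_N|f|\quad\text{for all $f$ with at most $s$ nonzero entries.}
\end{equation}

For a general $f$, write $f=f_1+f_2$, where $f_1$ keeps the $s$ entries of largest modulus. The entries of $f_2$ are at most $s^{-1/q}|f|_q$ in modulus, so $|f_2|\le s^{1/2-1/q}|f|_q$. Also $|f_1|\le|f|_q$. By \eqref{sparse} and Step 2,
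$$F(f)\le\big(6\omega_N+C\sqrt{L(N)}\,s^{1/2-1/q}\big)|f|_q\le C_q\,\omega_N|f|_q ,$$
because $q<2$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T2}}]
By Lemma \ref{L3}, (E) and the Borel--Cantelli lemma, almost surely the conclusion of Lemma \ref{L3} holds for all large $N$, and $1/2\le\rho_n\le2$ for all large $n$. We work on this event.

\medskip\noindent\emph{Upper bounds.} For $0\le x<N\le n<2N$ and $f\in\R^{3N}$,
$$T_n(f(x+\cdot))=\rho_n^{-1}\Big\langle\beta_n,\sum_{x<y\le x+n}f(y)G_{y-x}\Big\rangle .$$
The inner sum is a difference of two partial sums. So for large $N$ we have $\Delta_N(f(x+\cdot))\le4Z_f^*(x)$, and therefore
\begin{equation}\label{det}
\frac1N\sum_{x=0}^{N-1}\Delta_N(f(x+\cdot))^q\le(4F(f))^q\le
\begin{cases}(4C_q\omega_N)^q|f|_q^q,&0<q<2,\\ 16C^2L(N)|f|^2,&q=2.\end{cases}
\end{equation}
This holds for all $f$ at once, so we can use Calder\'on's transference argument \cite{Ca}. Let $X$ be strictly stationary, take $f(y)=X_y$, and integrate. All terms on the left have the same expectation. Thus
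$$E_X\Delta_N(X)^q\ll Nw(N)^qE|X_1|^q\quad(0<q<2),\qquad E_X\Delta_N(X)^2\ll NL(N)EX_1^2 .$$
The finitely many remaining $N$ are covered by $\Delta_N(X)^q\le(2N)^{q/2}\sum_{k<2N}|X_k|^q$. Summing over $N\le n$ gives both upper bounds.

\medskip\noindent\emph{Lower bound for $q=2$.} Since $|T_1(X)|=|X_1|$, we have $\Lambda_q\ge1$. So for the lower bounds it suffices to consider large $n$. Let $U$ be uniform on $[0,2\pi]$. The sequence $X_k=\sqrt2\cos(2\pi jk/n+U)$ is strictly stationary, with $EX_1^2=1$ and
$$E_XT_n(X)^2=\rho_n^{-2}\Big|\sum_{k=1}^n\xi_{n,k}e^{2\pi\ii jk/n}\Big|^2 .$$
What remains is the Gaussian form of the Salem--Zygmund lower bound \cite{SZ}. For $1\le j<n/2$, the variables $n^{-1}|\sum_k\xi_{n,k}e^{2\pi\ii jk/n}|^2$ are independent and standard exponential. Their maximum is below $\frac12\log n$ with probability at most $(1-n^{-1/2})^{n/2-1}$, which is summable. Hence $\Lambda_2(n,\theta)\gg nL(n)$ almost surely.

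\medskip\noindent\emph{Lower bound for $q<2$.} By (B) and the Paley--Zygmund inequality, $P(\|G_k\|\ge\omega_N/2)$ is bounded below by a positive absolute constant. These events are independent in $k$. By Hoeffding's inequality, the Borel--Cantelli lemma and $\rho_n\le2$, almost surely the sets
$$B_N=\Big\{k\in(N/2,N]:\ \max_{N\le n<2N}\sqrt n\,|\theta_{n,k}|\ge\omega_N/4\Big\}$$
satisfy
\begin{equation}\label{BN}
\#B_N\gg N\quad\text{for all large }N .
\end{equation}
Let $W=(W_k)$ be any symmetric i.i.d.\ sequence. For such $\theta$ and $N$, and for $t>0$, apply (D) to the seminorm $\Delta_N$. This gives
\begin{equation}\label{levy}
2P(\Delta_N(W)>t)\ge P\Big(\max_{k\in B_N}\omega_N|W_k|>4t\Big)\gg\min\big(1,\,NP(\omega_N|W_1|>4t)\big).
\end{equation}
Given a large $n$, choose $N$ with $2N\le n<4N$. Let $W_1$ take each of the values $\pm1$ with probability $1/(2N)$, and be $0$ otherwise. With $t=\omega_N/5$, \eqref{levy} gives $ET_n^*(W)^q\gg\omega_N^q$, while $E|W_1|^q=1/N$. If the coupling has width $w$, it follows that $\Lambda_q(n,\theta)\gg N\omega_N^q\gg n\,w(n)^q$.
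\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T3}}]
Let $\mathcal G$ be a set of full measure on which the upper bounds of Theorem \ref{T2} and \eqref{BN} hold. Fix $\theta\in\mathcal G$.

(a) A strictly stationary sequence satisfies (MD) with $Y=X_1$. Its truncations $X'$ and $X''$ are again strictly stationary. Theorem \ref{T2} therefore gives \eqref{hyp} for $\cN_n=T_n^*$ under $P_X$, and Lemma \ref{L1} applies.

(b) By (a), we only have to derive \eqref{mom}. Let $W$ be the difference of two independent copies of $X$. If $X$ satisfies \eqref{B} or \eqref{C}, then so does $W$. We first show that
\begin{equation}\label{ser}
\sum_NN^{p/r}\pi_N<\infty,\qquad\text{where }\pi_N=P(\omega_N|W_1|>N^{1/r}),
\end{equation}
taking $r=p$ in the case of \eqref{C}.

Assume \eqref{B}. Since $T_n^*\ge\Delta_N$ for $2N\le n<4N$, the choice $\varepsilon=4^{-1-1/r}$ gives
$$\sum_NN^{p/r-1}P\big(\Delta_N(W)>N^{1/r}/4\big)<\infty .$$
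By \eqref{levy}, $\sum_NN^{p/r-1}\min(1,N\pi_N)<\infty$. As $p\ge r$, this forces $N\pi_N<1$ for large $N$, and \eqref{ser} follows.

Assume \eqref{C}. Apply (D) to the seminorm $\max_{m\le n\le m'}n^{-1/p}|T_n(\cdot)|$, and let $m'\to\infty$. For every $\varepsilon>0$,
$$P\Big(\sup_{n\ge m}\max_{k\le n}n^{1/2-1/p}|\theta_{n,k}W_k|>\varepsilon\Big)\le2P\Big(\sup_{n\ge m}n^{-1/p}|T_n(W)|>\varepsilon\Big)\to0\quad\text{as }m\to\infty .$$
Hence, almost surely, only finitely many of the events $\{\omega_N|W_k|>N^{1/p}\}$ with $k\in B_N$ occur. The sets $B_N$ are disjoint, so these events are independent. The second Borel--Cantelli lemma and \eqref{BN} give \eqref{ser} with $r=p$.

It remains to turn \eqref{ser} into a moment. Since $\omega_N\asymp w(N)$, Fact \ref{F1} provides $c_1>0$ such that $\omega_N\ge c_1w(y)$ whenever $y\ge1$ and $N\ge y^{r/2}$. For large $y$, let $N$ be the largest power of two strictly below $(c_1yw(y))^r$. Then $N\ge y^{r/2}$, so $\omega_Ny>N^{1/r}$. Also $N^{p/r}\gg\Psi(y)$. Thus, for all $y\ge0$,
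$$\Psi(y)\ll1+\sum_NN^{p/r}I(\omega_Ny>N^{1/r}),$$
and \eqref{ser} gives $E\Psi(|W_1|)<\infty$. By Fubini's theorem, $E\Psi(|X_1-x|)<\infty$ for some real $x$. The function $\Psi$ is nondecreasing and $\Psi(2y)\ll\Psi(y)$, so \eqref{mom} follows.
\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C2}}]
Let $N\le n<2N$. Define $A_n$ as the closed set of all $\vartheta\in\mathbb S^{n-1}$ such that
$$\frac1N\sum_{x=0}^{N-1}\Big|\sqrt n\sum_{k=1}^n\vartheta_kf(x+k)\Big|^q\le(4C_q)^q|f|_q^q\qquad\text{for all }f\in\R^{3N},\ 0<q<2 .$$
Realize $\tth_n$ through the nested coupling, for which $\omega_N=1$. As in \eqref{det}, $\tth_n\in A_n$ whenever $\rho_n\ge1/2$ and the conclusion of Lemma \ref{L3} holds. So $P(\tth_n\notin A_n)\ll n^{-2}$.

By stationarity, the seminorms $\cN_n(f)=\sqrt n\,|\sum_k\vartheta_kf(k)|$ satisfy \eqref{hyp} with $w=1$ and $Y=X_1$, uniformly in $\vartheta\in A_n$. Hence \eqref{Lp} also holds uniformly in $\vartheta\in A_n$.
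\end{proof}

\begin{proof}[Proof of \textup{Remark \ref{R2}}]
Let $(g_k)$ be i.i.d.\ standard normal. Fix a realization with $n^{-1}\sum_{k\le n}|g_k|\to\sqrt{2/\pi}$ and $n^{-1}\sum_{k\le n}g_k^2\to1$. Each of \eqref{A}, \eqref{B} and \eqref{C} implies that $N^{-1/r}T_N^*(X)\to0$ in probability. We contradict this in two ways.

For nested directions, the deterministic sequence $X_k=\sign g_k$ satisfies (MD) with $Y=1$. However, $T_n(X)/n\to\sqrt{2/\pi}$.

Next let $\tth_n$ be the normalization of the reversed vector $(g_n,\dots,g_1)$. This is also a coupling of uniform directions. For $j\ge1$, let $h_j$ be the $2^j$-periodic extension to $\Z$ of $(\sign g_i)_{1\le i\le2^j}$. Let $U_j$ be uniform on $\{1,\dots,2^j\}$ and let $\epsilon_j$ be symmetric signs, all independent. The sequence
$$X_k=\sum_{j\ge1}j^{-2}\epsilon_jh_j(U_j+1-k)$$
is bounded and strictly stationary. Let $N=2^j$ be large. With probability $1/2$ we have $U_j>N/2$. In that case, at $n=U_j$, the $j$th summand contributes at least $N/(4j^2)$ in modulus to $T_n(X)$. By the symmetry of $\epsilon_j$, $P_X(T_N^*(X)\ge N/(4j^2))\ge1/4$. Since $r>1$, this is the required contradiction.
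\end{proof}

\section{Appendix}

\begin{fact}\label{F1}
Let $w$ be a gauge and $\delta>0$. Then $w(y)\ll w(x)(y/x)^\delta$ for $1\le x\le y$. Moreover, $w(y)\ll w(x)$ whenever $x,y\ge1$ and $L(y)\ll L(x)$.
\end{fact}

\begin{proof}
Let $C_0=\sup_xw(x^2)/w(x)$. For $1\le x\le y$, put $k=\lceil\log_2(L(y)/L(x))\rceil$. Then $y\le\max(x,e)^{2^k}$, so
$$w(y)\le C_0^k\,w(e)\,w(x)\ll w(x)\big(L(y)/L(x)\big)^{\log_2C_0}.$$
Both assertions follow, because $L(y)/L(x)\le1+\log(y/x)$ and $w$ is nondecreasing.
\end{proof}

\begin{fact}\label{F2}
If $\eta$ is standard normal, or has the law of $\sqrt n\,\theta_{n,1}$, then $Ee^{\eta^2/4}\le\sqrt2$. Any random variables $\eta_1,\dots,\eta_m$ satisfying this bound obey $E\max_{i\le m}\eta_i^2\le4\log(\sqrt2\,m)$.
\end{fact}

\begin{proof}
For a standard normal variable the expectation equals $\sqrt2$. We have $\xi_{n,1}=\rho_n\sqrt n\,\theta_{n,1}$, where $\rho_n$ is independent of $\tth_n$ and $E\rho_n^{2j}\ge(E\rho_n^2)^j=1$. So every even moment of $\sqrt n\,\theta_{n,1}$ is at most the corresponding normal moment, which proves the first assertion. The second follows from Jensen's inequality:
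$$\exp\Big(\frac14E\max_{i\le m}\eta_i^2\Big)\le\sum_{i\le m}Ee^{\eta_i^2/4}\le\sqrt2\,m .$$
\end{proof}

\end{document}
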